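\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite,algorithm,algorithmic}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bph}{\boldsymbol{\phi}}
\newcommand{\tn}[1]{\|#1\|_{\mathbb{T}}}

\begin{document}

\title{Exact Data Rates for Byzantine-Resilient Distributed Filtering on Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how little the agents of a network can share while keeping their mean squared error (MSE) bounded under coordinated Byzantine attacks. We consider a linear system with nondegenerate Gaussian process noise, arbitrary state and observation matrices, and a known undirected graph on which each agent broadcasts at a fixed bit rate. A resilient filter exists if and only if two conditions hold for every group of agents that cannot detect the state. First, no two admissible Byzantine sets cover the neighbors of the group. Second, after one such set is removed, the total rate of these neighbors exceeds the entropy rate of the modes that the group cannot see. Hence, whenever resilience is possible at all, Byzantine agents cost no more bandwidth than silent ones. In a network that can tolerate $f$ Byzantine agents, it suffices for each agent to share any fraction above $1/(f+1)$ of the entropy rate of an unstable plant, and this fraction is sharp. The filter is deterministic and withstands attackers who know all future noise. It establishes the fundamental limit; its delay and complexity are not optimized.
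\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{gents} that monitor a cyber-physical system often see only part of its state and depend on their neighbors for the rest. This exchange consumes bandwidth, and it lets compromised agents spread false data. Protection normally relies on redundant messages, so resilience and economy of communication appear to be competing goals.

Partial sharing, introduced to save communication in adaptive networks~\cite{PdLMS}, suggests that the two goals may be compatible. Moradi, Gogineni, Venkategowda, and Werner~\cite{Moradi} study a consensus-based filter whose agents exchange only some entries of their estimates. For Gaussian perturbations of limited energy, they find that the attack term in an approximate error covariance shrinks with the shared fraction. Partial sharing has also been used against Byzantine clients in federated learning~\cite{Lari}. These works concern particular algorithms and attacks. They leave open how small the shared fraction can be when agents need one another and the attack is arbitrary. A real entry can encode unlimited information, so we pose this question in bits.

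Resilient estimation has mostly been studied without rate limits. For a fusion center with attacked sensors and Gaussian noise, optimal error bounds are obtained in~\cite{Mishra}. For networks, Mitra and Sundaram~\cite{Mitra} derive a necessary pair-cut condition and construct an observer under a stronger robustness condition.

Rate limits, in turn, have mostly been studied without Byzantine agents. Over a single link, the critical rate is the entropy rate of the plant, i.e., the sum of $\log_2|\lambda|$ over its unstable eigenvalues~\cite{TM,NE}. For several sensors connected to one controller, tight results are known under structural assumptions on how the sensors observe the eigenspaces~\cite{MS,JY}.

The two constraints meet in network error correction. In one-way networks, the Singleton-type bound removes $2f$ links or nodes from a cut when $f$ are corrupted~\cite{YC,KTT}. Secret side channels~\cite{Jaggi} and feedback links~\cite{Kim} can reduce this loss. For Byzantine broadcast in general networks, Liang and Vaidya~\cite{LV} attain at least a third of the capacity. Filtering adds two difficulties. No agent holds the message, since the sensors hold noisy, linearly dependent real vectors. Moreover, an undetected error grows exponentially, so even rare failures can make the mean squared error (MSE) unbounded.

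This paper gives the exact set of rates at which bounded MSE is possible. The result covers arbitrary state and observation matrices, nondegenerate Gaussian process noise, every undirected graph, and every subset-closed family of Byzantine sets. For at most $f$ Byzantine agents and a common rate $r$, the condition is
\[
|\partial\cU|\ge 2f+1\quad\text{and}\quad(|\partial\cU|-f)\,r>h(\cU)
\]
for each group $\cU$ that cannot detect the state. Here $\partial\cU$ is its set of outside neighbors, and $h(\cU)$ is the entropy rate of the modes hidden from it. The attackers thus count twice in connectivity but only once in bandwidth. To our knowledge, this is the first exact data-rate theorem for Byzantine-resilient distributed filtering. Even for $f=0$, it requires no assumption on eigenspaces.

The construction uses several known tools: modulo encoding~\cite{ZSE}, monomial directions from real interference alignment~\cite{RIA}, algebraic network coding~\cite{KM}, and random time-invariant anytime codes~\cite{SH}. Checking coded symbols locally and investigating only after an alarm follows~\cite{LV} and dispute control~\cite{BH}. Two further steps give the exact rate. We show that the data packets themselves can serve as the consistency check. We also replace network-wide agreement on disputes, which may be impossible here, by local suspensions of graded length. The theorem concerns boundedness of the MSE, not its size. The filter uses global knowledge of the model, long frames, and unbounded decoder memory.

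Section~II presents the model and the two conditions, and Section~III constructs the filter. Section~IV states the main theorem and analyzes the codes. Section~V proves resilience, and Section~VI designs the attacks that prove necessity. Examples and conclusions follow in Sections~VII and~VIII.

\noindent\textit{\textbf{Mathematical Notations}}: Vectors and matrices are set in bold, and logarithms have base two. For a vector, $|\cdot|$ is the maximum norm and $\|\cdot\|$ is the Euclidean norm. We write $\log^+t=\log\max\{1,t\}$ and $\mathbb{T}=\mathbb{R}/\mathbb{Z}$. The largest distance from an entry of $\bth$ to the integers is $\tn{\bth}$. For numbers $r_j$ indexed by agents, $r(\cU)=\sum_{j\in\cU}r_j$.

\section{System Model and Byzantine Attack Model}

Let $L$ agents form an undirected graph $\mathcal{G}(\mathcal{V},\mathcal{E})$. The state $\mb{x}(k)\in\mathbb{R}^m$ and the observation of agent $i$ obey
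\begin{equation}
\begin{aligned}
\mb{x}(k+1)&=\mb{A}\mb{x}(k)+\mb{w}(k)\\
\mb{y}_i(k)&=\mb{H}_i\mb{x}(k)+\mb{v}_i(k).
\end{aligned}
\end{equation}
The vectors $\mb{x}(0)$, $\mb{w}(k)$, and $\mb{v}_i(k)$ are mutually independent, zero-mean, and Gaussian, with time-invariant noise covariances. The covariances of $\mb{x}(0)$ and $\mb{w}(k)$ are positive definite.

Agent $j$ has a rate $r_j>0$. At instant $k$, it broadcasts one string of $\lfloor r_j(k+1)\rfloor-\lfloor r_jk\rfloor$ bits, which its neighbors receive without error. A \emph{filter} specifies this string and the estimate $\hat{\mb{x}}_j(k)$. Both are functions of $\mb{y}_j(0),\dots,\mb{y}_j(k)$, the strings received from each neighbor before $k$, and possibly private random numbers.

The Byzantine agents form a fixed, unknown set $\cB\in\mathfrak{F}$, where $\mathfrak{F}$ is a nonempty family closed under taking subsets. The other agents are \emph{regular}. Byzantine agents send arbitrary strings of the prescribed length. These may differ between neighbors and may depend on all past and future random variables. The model, the graph, the rates, and $\mathfrak{F}$ are known. A filter is \emph{resilient} if $\mathbb{E}\|\hat{\mb{x}}_i(k)-\mb{x}(k)\|^2$ is bounded uniformly over $k$, $\cB\in\mathfrak{F}$, $i\notin\cB$, and all attacks.

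Let $\cX$ be the sum of the real generalized eigenspaces of $\mb{A}$ with $|\lambda|\ge1$. For $\cU\subseteq\mathcal{V}$, define
\begin{align*}
\cX_\cU&=\{\mb{x}\in\cX:\mb{H}_i\mb{A}^k\mb{x}=\mb{0}\ \ \forall i\in\cU,\ k\ge0\}\\
h(\cU)&=\log\big|\det(\mb{A}|_{\cX_\cU})\big|,
\end{align*}
with $h(\cU)=0$ if $\cX_\cU=\{\mb{0}\}$. The entropy rate of the plant is $h_0=h(\emptyset)$. A nonempty set $\cU$ is \emph{blind} if $\cX_\cU\ne\{\mb{0}\}$. Let $\partial\cU$ contain the agents outside $\cU$ that have a neighbor in $\cU$. We consider the following conditions, required for every blind $\cU$ and all $\cB,\cB'\in\mathfrak{F}$:
\begin{align}
\partial\cU&\not\subseteq\cB\cup\cB' \tag{C1}\label{C1}\\
r(\partial\cU\setminus\cB)&>h(\cU). \tag{C2}\label{C2}
\end{align}
Condition \eqref{C1} is the pair-cut condition of~\cite{Mitra}, written for a general family $\mathfrak{F}$.

\section{Byzantine-Resilient Rate-Limited Distributed Filter}

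Assume \eqref{C1} and \eqref{C2}. We also assume $\cX\ne\{\mb{0}\}$, since otherwise the zero estimate is resilient. The filter spends most of its rate on coded packets. Occasional audits ensure that these packets are seldom corrupted, and a thin stream of parity checks repairs the remaining damage. Ties in all choices are broken by fixed rules.

\emph{Local estimates.} Split $\cX=\bigoplus_\rho\cX^\rho$ according to the eigenvalue modulus $\rho\ge1$, and let $m_\rho=\dim\cX^\rho$. Let $\mb{z}(k)=(\mb{z}_\rho(k))_\rho$ be the coordinates of the component of $\mb{x}(k)$ in $\cX$, taken along the stable subspace. Its state matrix $\mb{J}$ is block diagonal.

The invariant subspace $\cX_{\{i\}}$ splits along the spaces $\cX^\rho$. It is therefore the kernel of a block-diagonal matrix $\mb{O}_i$ of full row rank. Moreover, $\mb{O}_i\mb{J}=\mb{J}_i\mb{O}_i$, where $\mb{J}_i$ is block diagonal and the eigenvalues of its block $\mb{J}_{i,\rho}$ have modulus $\rho$. The quotient of the system by $\cX_{\{i\}}$ is detectable from $\mb{y}_i$. A Luenberger observer thus gives agent $i$ an estimate $\boldsymbol{\xi}_i(k)$ of $\mb{O}_i\mb{z}(k)$ whose error is the output of a stable linear system driven by the noises.

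\emph{Parameters.} Choose $\epsilon\in(0,1)$ so that \eqref{C2} remains true when its left side is multiplied by $(1-\epsilon)^2$. Choose an integer $T\ge L/\epsilon$. Let $\Pi$ count the directed simple paths of $\mathcal{G}$, including single vertices, and set
\begin{equation}\label{alpha}
\alpha=\frac{\epsilon\min_jr_j}{4\Pi},\qquad
\gamma=\min\Big\{\frac14,\frac{\alpha}{16(h_0+2)}\Big\}.
\end{equation}

Let $V_q\subset\mathbb{R}$ be the rational span of all products of at most $q$ entries of the matrices $\mb{O}_i$, with $V_0=\mathbb{Q}$. Its dimension grows at most polynomially in $q$. Hence, for some $q$, the dimensions $g=\dim V_q$ and $\bar g=\dim V_{q+1}$ satisfy
\begin{equation}\label{folner}
\frac{\bar g-g}{g}\le\frac{\alpha}{16L(h_0+1)}.
\end{equation}
Fix rational bases $\omega_1,\dots,\omega_g$ of $V_q$ and $\bar\omega_1,\dots,\bar\omega_{\bar g}$ of $V_{q+1}$. Scale the first basis by an integer so that each $\omega_p$, multiplied by any entry of any $\mb{O}_i$, is an integer combination of the second basis.

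Take a multiple $M\ge(g+2)m$ of $T$, and put $l_j=\lfloor(1-\epsilon)r_jM/T\rfloor$. For any set of agents, $(T-L)\,l(\cdot)\ge(1-\epsilon)^2M\,r(\cdot)-TL$. We can therefore fix $M$ so large that
\begin{equation}\label{margin}
(T-L)\,l(\partial\cU\setminus\cB)\ge Mh(\cU)+(g+2)m
\end{equation}
for all blind $\cU$ and all $\cB\in\mathfrak{F}$. Define
\[
u_\rho=\Big\lceil\frac{M\log\rho+2}{g}\Big\rceil,\quad
N=g\sum_\rho u_\rho m_\rho,\quad \bar N=\frac{\bar g}{g}N.
\]
Then $N\le M(h_0+1)$, and \eqref{folner} gives
\begin{equation}\label{defect}
2L(\bar N-N)\le\alpha M/8.
\end{equation}

Three parameters remain: a word length $b$, a number $K$ of \emph{generations}, and a quantization step $\sigma$. They will be taken large, in this order. The letter $C$ denotes constants independent of $b$, $K$, $\sigma$, time, and the attack. Put
\[
\delta=2^{-b},\qquad\tau=MKb,\qquad X_\rho=\rho^\tau2^{Kb}.
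\]
Frame $n\ge0$ consists of the instants $n\tau,\dots,(n+1)\tau-1$. Let $\mb{z}[n]=\mb{z}(n\tau)/\sigma$, and let $\mb{a}_i[n]$ be the integer vector nearest to $\boldsymbol{\xi}_i(n\tau)/\sigma$. All frame-indexed sequences are zero for $n<0$.

\emph{Shared symbols.} Take multipliers $\mu_{\kappa\rho u}\in[1,2]$ for $1\le\kappa\le K$ and $1\le u\le u_\rho$, as provided by Lemma~\ref{mult}. For a block vector $\mb{a}=(\mb{a}_\rho)_\rho$, let $\bph_\kappa(\mb{a})$ list the numbers
\begin{equation}\label{char}
\delta\,\mu_{\kappa\rho u}\,\omega_p\,[\mb{a}_\rho]_c\bmod 1
\end{equation}
over all $\rho$, $u$, $p$, and coordinates $c$. Define $\bth_\kappa(\mb{z})\in\mathbb{T}^{\bar N}$ in the same way, with $\bar\omega_p$ in place of $\omega_p$. Both maps are additive and have Lipschitz constant at most $C\delta$. By the choice of bases,
\begin{equation}\label{G}
\bph_\kappa(\mb{O}_i\mb{z})=\mb{G}_i\bth_\kappa(\mb{z})
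\end{equation}
for integer matrices $\mb{G}_i$ that do not depend on $b$, $K$, $\kappa$, or the multipliers.

\emph{Coded sharing.} A \emph{packet} $(\mb{c},\chi)$ has a header $\mb{c}\in\mathbb{Z}^{\bar N}$ and a value $\chi\in\delta\mathbb{Z}/\mathbb{Z}$. Its \emph{discrepancy} against $\bth$ is $\tn{\chi-\mb{c}^{\mathrm T}\bth}$. Each frame is divided into $T$ equal rounds, and the following procedure runs in parallel for every generation $\kappa$.

The \emph{own} packets of agent $i$ pair the rows of $\mb{G}_i$ with the entries of $\bph_\kappa(\mb{a}_i[n])$, rounded to multiples of $\delta$. In round $t$, the agent broadcasts $l_i$ integer combinations of its own packets and the packets it \emph{holds} from earlier rounds. The coefficients are fixed in advance by Lemma~\ref{code}. Let $\Gamma\ge1$ bound the sum of the absolute coefficients of every combination.

A packet received in round $t$ is held unchanged, unless its sender is currently suspended by $i$ or $|\mb{c}|>\beta_t$. In those cases, $(\mb{0},0)$ is held instead. Here $\beta_t$ is defined recursively as a bound on every header that a regular agent can produce in round $t$.

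Let $\eta_t=(4\Gamma)^tC_1\delta$, where the constant $C_1$ is specified in Section~IV. After round $T$, agent $i$ selects a point $\bth_{i,\kappa}[n]$ against which all its own and held packets have discrepancy at most $3\eta_T$. If there is none, it raises an \emph{alarm} for $\kappa$ and sets $\bth_{i,\kappa}[n]=\mb{0}$.

\emph{Fusion rule.} For $\cB',\cB''\in\mathfrak{F}$ not containing $i$, let $\cC$ be the component of $i$ after deleting $\cB'\cup\cB''$. By \eqref{C1}, $\cC$ is not blind. There are thus matrices with
\begin{equation}\label{inverse}
\textstyle\sum_{s\in\cC}\mb{Y}_{\cC,s}\mb{O}_s=\mb{I}.
\end{equation}
For every $s\in\cC$, fix a simple path between $s$ and $i$ inside $\cC$. Suppose that agent $i$ computes a point $\zeta(\cB',\cB'')=\zeta(\cB'',\cB')$ of a metric space from data sent along these paths. To \emph{fuse} these points, it chooses $\cB'$ minimizing the diameter of $\{\zeta(\cB',\cB'')\}_{\cB''}$ and outputs $\zeta(\cB',\cB')$.

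For the true set $\cB$, the points $\zeta(\cB,\cB'')$ involve only regular agents. If all of them are within $\varrho$ of a point $\zeta^*$, the chosen diameter is at most $2\varrho$. Comparison with $\zeta(\cB',\cB)$ then gives
\begin{equation}\label{fusion}
\mathrm{dist}\big(\zeta(\cB',\cB'),\zeta^*\big)\le3\varrho.
\end{equation}

\emph{Audits and suspensions.} After frame $n$, the list $\cL_i^T$ contains the first generation for which $i$ raised an alarm, if there is one. For $t=T,\dots,2$, agent $i$ broadcasts $\cL_i^t$. It forms $\cL_i^{t-1}$ as the union of $\cL_i^t$ and the received lists, each limited to $L^{T-t}$ entries. Inductively $|\cL_i^t|\le L^{T-t}$, so regular lists are never shortened.

For every $\kappa\in\cL_i^1$, agent $i$ sends $\kappa$ along each path of the fusion rule. The endpoint $s$ returns $\bth_\kappa(\mb{Y}_{\cC,s}\mb{a}_s[n])$, rounded to multiples of $\delta$. Agent $i$ adds the replies for each $\cC$ and fuses the sums into an \emph{audit value} for $\kappa$.

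Agent $i$ \emph{convicts} neighbor $j$ \emph{at level} $t$ if, for some $\kappa\in\cL_i^t$, a held round-$t$ packet from $j$ has discrepancy above $2\eta_t$ against the audit value. Lists, requests, and replies move one hop per frame, so the audit ends before frame $n+\Lambda$, where $\Lambda=T+2L$. A conviction at level $t$ makes $i$ suspend $j$ for the $D_t$ frames starting at $n+\Lambda$, where
\begin{equation}\label{durations}
D_{T+1}=0,\qquad D_t=\big\lceil L^2T\Lambda(1+D_{t+1})/\gamma\big\rceil.
\end{equation}
Suspensions affect only the coded packets. A regular agent that relays corrupted data may be suspended too, but only for a short time.

\emph{Parity checks and state estimate.} In frame $n$, agent $s$ computes the first $\lfloor\alpha\tau\rfloor$ binary digits of
\begin{equation}\label{parity}
P_n(\mb{a}_s)=\textstyle\sum_{n'=0}^n\boldsymbol{\psi}_{s,n'}^{\mathrm T}\mb{a}_s[n-n']\bmod1,
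\end{equation}
with the vectors $\boldsymbol{\psi}_{s,n'}$ of Lemma~\ref{tree}. These digits are forwarded separately along every simple path starting at $s$, one hop per frame.

For an integer sequence $\mb{a}$ of the same dimension as $\mb{a}_s$, let
\[
\langle\mb{a}\rangle_n=\max_\rho\big|\mb{a}_\rho[n]-\mb{J}_{s,\rho}^\tau\mb{a}_\rho[n-1]\big|/X_\rho.
\]
At agent $i$, the \emph{cost} of $\mb{a}$ in frame $n$ is zero if
\begin{equation}\label{zerocost}
\langle\mb{a}\rangle_n\le1\ \text{ and }\ \mb{G}_s\bth_{i,\kappa}[n]-\bph_\kappa(\mb{a}[n])\in\cS_s\ \ \forall\kappa,
\end{equation}
where $\cS_s$ is the fixed set of Lemma~\ref{side}. Otherwise the cost is $1+\lceil\log^+\langle\mb{a}\rangle_n\rceil$.

For each path from $s$, agent $i$ selects a sequence on frames $0,\dots,n$ of least total cost among those matching the received digits. Its last term is $\hat{\mb{a}}_s[n]$, which is set to zero if no sequence matches. For $s=i$, the agent uses $\mb{a}_i[n]$. It then fuses the sums $\sum_{s\in\cC}\mb{Y}_{\cC,s}\hat{\mb{a}}_s[n]$ into $\hat{\mb{z}}_i[n]$. The estimate $\hat{\mb{x}}_i(k)$ has zero stable component and unstable coordinates
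\begin{equation}\label{output}
\sigma\mb{J}^{k-n\tau}\hat{\mb{z}}_i[n],\qquad n=\lfloor k/\tau\rfloor-L.
\end{equation}
Algorithm~\ref{alg} summarizes the filter.

\begin{algorithm}[t]
\caption{Rate-limited resilient filter at agent $i$}\label{alg}
\begin{algorithmic}
\FORALL{frames $n\ge0$}
\STATE Quantize the local estimate to $\mb{a}_i[n]$
\STATE Exchange coded packets for $T$ rounds
\STATE Send and relay lists, audit messages, and parity digits
\STATE Decode frame $n-L$ and output \eqref{output}
\STATE For each $\kappa$, select $\bth_{i,\kappa}[n]$ or raise an alarm
\STATE Schedule the suspensions from completed audits
\ENDFOR
\end{algorithmic}
\end{algorithm}

\emph{Rate.} Each round offers agent $j$ at least $r_j\tau/T-1$ bits. Its packets occupy $Kl_j(b+C)$ bits, which is at most $(1-\epsilon/2)r_j\tau/T$ for large $b$. At least $\epsilon r_j\tau/2-T$ bits per frame remain. Parity digits need at most $\Pi\alpha\tau\le\epsilon r_j\tau/4$ of them. Lists and audits need at most $C(b+\log K)$, so everything fits for large $K$. Every message has a preassigned position, and Byzantine traffic cannot displace regular traffic.

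\section{Stability and Performance Analysis}

The following theorem is the main result.

\begin{theo}\label{main}
In the model of Section~II, a resilient filter exists if and only if \eqref{C1} and \eqref{C2} hold. If they hold, the deterministic filter in Algorithm~\ref{alg} is resilient for suitable parameters. If either fails, there is $c>0$ such that every filter has worst-case MSE at least $ck$ at instant $k$.
\end{theo}

This section supplies the codes used by the filter. Sections~V and~VI complete the two directions of the proof.

Fix $\cB$ and a generation, and suppose that no regular agent suspends a regular neighbor. Call the headers held from Byzantine neighbors a \emph{pattern}. The pattern determines all headers sent by regular agents. Assign an unknown $\mb{e}_i\in\mathbb{R}^{\bar N}$ to each regular agent, and consider the \emph{check system}
\begin{equation}\label{check}
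\mb{G}_i\mb{e}_i=\mb{0},\qquad\mb{c}^{\mathrm T}(\mb{e}_i-\mb{e}_j)=0.
\end{equation}
Here $i$ ranges over the regular agents, $j$ over the regular neighbors of $i$, and $\mb{c}$ over the headers broadcast by $j$. Its solutions describe the decoding errors that could escape the notice of every regular agent.

\begin{lem}\label{code}
There are integer coding coefficients, independent of $b$, $K$, and $\sigma$, for which the solution space of \eqref{check} has dimension at most $L(\bar N-N)$ for every $\cB\in\mathfrak{F}$ and every pattern.
\end{lem}

\begin{proof}
\emph{Step 1: a rank bound.} Let $\mb{G}_\cU$ stack the matrices $\mb{G}_i$, $i\in\cU$. In block $\rho$, the matrices $\mb{O}_i$, $i\in\cU$, have $m_\rho-\dim(\cX_\cU\cap\cX^\rho)$ rows that are independent over $\mathbb{R}$. Their products with $\omega_1,\dots,\omega_g$ are independent over $\mathbb{Q}$. For each $u\le u_\rho$, the coordinates of these products in the basis $\bar\omega$ form rows of $\mb{G}_\cU$, and different pairs $(\rho,u)$ use disjoint columns. Thus
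\[
\operatorname{rank}\mb{G}_\cU\ge N-\textstyle\sum_\rho gu_\rho\dim(\cX_\cU\cap\cX^\rho).
\]
The sum is at most $Mh(\cU)+(g+2)m$, and it vanishes if $\cX_\cU=\{\mb{0}\}$. By \eqref{margin}, every nonempty $\cU$ satisfies
\begin{equation}\label{cut}
\operatorname{rank}\mb{G}_\cU+(T-L)\,l(\partial\cU\setminus\cB)\ge N.
\end{equation}

\emph{Step 2: a code for known $\cB$.} Allow real coefficients, and give zero weight to packets from $\cB$. Let $\cW_i^t$ be spanned by the own headers of $i$ and those received from regular neighbors through round $t$. For a set $\cU$ of regular agents, put $F_t(\cU)=\dim\sum_{i\in\cU}\cW_i^t$.

We use the defect form of Rado's theorem~\cite{Rado}. For subspaces $\cW,\cW_1,\dots,\cW_n$ of a finite-dimensional space,
\begin{multline*}
\max_{\mb{c}_a\in\cW_a}\dim\big(\cW+\operatorname{span}\{\mb{c}_1,\dots,\mb{c}_n\}\big)\\
=\min_{I\subseteq\{1,\dots,n\}}\Big\{\dim\Big(\cW+\sum_{a\in I}\cW_a\Big)+n-|I|\Big\}.
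\end{multline*}
Apply it to $\cW=\sum_{i\in\cU}\cW_i^{t-1}$ and to $l_j$ copies of $\cW_j^{t-1}$ for each $j\in\partial\cU\setminus\cB$. Maximal rank is attained outside a proper algebraic set, so one choice of round-$t$ coefficients serves all $\cU$. For each $\cU$, we obtain a set $\mathcal{J}\subseteq\partial\cU\setminus\cB$ with
\[
F_t(\cU)\ge F_{t-1}(\cU\cup\mathcal{J})+l\big(\partial\cU\setminus(\cB\cup\mathcal{J})\big).
\]

Iterate this inequality from $\cU_T=\{i\}$, setting $\cU_{t-1}=\cU_t\cup\mathcal{J}$. The set $\mathcal{J}$ is empty in at least $T-L$ steps. By \eqref{cut} and $\cU_t\subseteq\cU_0$, each such step contributes at least $(N-\operatorname{rank}\mb{G}_{\cU_0})/(T-L)$. All contributions are nonnegative, and $F_0(\cU_0)=\operatorname{rank}\mb{G}_{\cU_0}$. Hence $\dim\cW_i^T\ge N$.

For this code, every solution of \eqref{check} satisfies $\mb{e}_i\perp\cW_i^t$ for all $i$ and $t$. This is immediate for $t=0$. A round-$t$ header $\mb{c}$ of $j$ lies in $\cW_j^{t-1}$, so induction gives $\mb{c}^{\mathrm T}\mb{e}_i=\mb{c}^{\mathrm T}\mb{e}_j=0$. The dimension bound follows.

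\emph{Step 3: one code for all attacks.} We fix integer coefficients round by round and maintain the following property. For every $\cB$ and every pattern, the dimension bound holds when the rounds fixed so far are followed by the coefficients of Step~2 for $\cB$. Initially, this is the conclusion of Step~2.

Suppose the rounds before $t$ are fixed. Then $\beta_1,\dots,\beta_{t-1}$ are fixed, so these rounds have finitely many patterns. For each $\cB$ and each such pattern, the dimension bound is certified by a nonzero minor of the matrix of \eqref{check}. As a function of the round-$t$ coefficients, this minor is a nonzero polynomial. Choose integer coefficients at which none of these finitely many polynomials vanishes. Byzantine headers from round $t$ onward receive zero weight in the remaining rounds, so the property is preserved. After round $T$, the code no longer depends on $\cB$.
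\end{proof}

To measure the noise in frame $n\ge0$, define
\begin{multline*}
\nu[n]=\max\Big\{|\mb{z}[n]-\mb{J}^\tau\mb{z}[n-1]|,\\
\max_{i\in\mathcal{V}}|\boldsymbol{\xi}_i(n\tau)/\sigma-\mb{O}_i\mb{z}[n]|\Big\}.
\end{multline*}
All observers in this definition run on the true measurements, so $\nu[n]$ does not depend on the attack. A frame is \emph{quiet} if $\nu[n]\le1$. The \emph{error} of a packet is its discrepancy against $\bth_\kappa(\mb{z}[n])$.

In a quiet frame, $|\mb{a}_s[n]-\mb{O}_s\mb{z}[n]|\le3/2$. By \eqref{G}, own packets then have error at most $C\delta$. By \eqref{inverse} and \eqref{fusion}, the audit values of regular agents are within $C\delta$ of $\bth_\kappa(\mb{z}[n])$. Since held headers are bounded, we can fix $C_1$ so that the following holds.

\smallskip
\noindent\textbf{(Q)} In a quiet frame, the own packets of a regular agent have error at most $\eta_0$. For each held packet that it audits, the discrepancy against the audit value differs from the error by at most $\eta_0$.
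\smallskip

A frame is \emph{good} if it is quiet, no regular agent raises an alarm, and no suspension between two regular agents is in force. All other frames are \emph{bad}.

\begin{lem}\label{side}
There are fixed sets $\cS_s$, each covered by $C2^{bL(\bar N-N)}$ sets of diameter at most $\delta/2$, such that
\[
\mb{G}_s\bth_{i,\kappa}[n]-\bph_\kappa(\mb{a}_s[n])\in\cS_s
\]
in every good frame, for all $\kappa$ and all regular $i$ and $s$.
\end{lem}

\begin{proof}
Put $\mb{e}_i=\bth_{i,\kappa}[n]-\bth_\kappa(\mb{z}[n])$. The own packets give $\tn{\mb{G}_i\mb{e}_i}\le3\eta_T+\eta_0$. A packet sent between regular neighbors $j$ and $i$ has discrepancy at most $3\Gamma\eta_T$ against $\bth_{j,\kappa}[n]$ and at most $3\eta_T$ against $\bth_{i,\kappa}[n]$. The stacked vector $\mb{e}$ therefore satisfies $\tn{\boldsymbol{\Phi}\mb{e}}\le C\delta$, where $\boldsymbol{\Phi}$ is the integer matrix of \eqref{check}. Only finitely many such matrices occur.

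Bring $\boldsymbol{\Phi}$ to Smith normal form by unimodular changes of coordinates, which are bi-Lipschitz on the torus. Each coordinate with a nonzero diagonal entry lies within $C\delta$ of a fixed finite set. By Lemma~\ref{code}, at most $L(\bar N-N)$ coordinates remain. Thus $\{\mb{e}:\tn{\boldsymbol{\Phi}\mb{e}}\le C\delta\}$ is covered by $C\delta^{-L(\bar N-N)}$ sets of diameter $C\delta$.

The vector in the statement is within $C\delta$ of $\mb{G}_s\mb{e}_i$. Let $\cS_s$ be the $C\delta$-neighborhood of all points $\mb{G}_s\mb{e}_i$, over all $\boldsymbol{\Phi}$, all $i$, and all $\mb{e}$ in the above set. Subdividing the cover changes only the constant.
\end{proof}

\begin{lem}\label{mult}
For large $b$, there is $e_0=e_0(b)\ge1$ such that, for all large $K$, the multipliers can be chosen with the following property. If an integer block vector $\mb{e}$ satisfies $|\mb{e}_\rho|\le4X_\rho$ for all $\rho$ and $\tn{\bph_\kappa(\mb{e})}\le\delta$ for all $\kappa$, then $|\mb{e}|<e_0$.
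\end{lem}

\begin{proof}
The numbers $\omega_p$ are rationally independent. By the Kronecker--Weyl theorem~\cite{KN}, the curve $t\mapsto(t\omega_1,\dots,t\omega_g)$ is equidistributed in $\mathbb{T}^g$. For $\mu$ uniform on $[1,2]$, the probability that $\tn{\delta\mu\omega_pe}\le\delta$ for all $p$ therefore tends to $(2\delta)^g$ as $|e|\to\infty$. Choose an integer $e_0$ so that this probability is at most $(4\delta)^g$ for $|e|\ge e_0$.

Draw the multipliers independently and uniformly. For block $\rho$, the probability that some integer $e$ with $e_0\le|e|\le4X_\rho$ passes all the tests is at most
\[
8X_\rho(4\delta)^{gu_\rho K}\le8\cdot2^{K(2M\log\rho+4-b)}.
\]
For large $b$, the sum of these bounds over $\rho$ tends to zero as $K\to\infty$. Fix multipliers for which no such integer exists, and apply this to each coordinate of $\mb{e}$.
\end{proof}

We next construct the parity checks. Define the \emph{weight} of an integer sequence $\mb{e}$ in frame $n$ to be zero if $\langle\mb{e}\rangle_n\le2$ and $\bph_\kappa(\mb{e}[n])\in\cS_s-\cS_s$ for all $\kappa$. Otherwise, let it be $1+\lceil\log^+(\langle\mb{e}\rangle_n/2)\rceil$. By \eqref{zerocost} and the triangle inequality, the weight of $\mb{a}-\mb{a}'$ in a frame is at most the larger of the costs of $\mb{a}$ and $\mb{a}'$. Unlike the cost, the weight does not depend on received data, and it is invariant under time shifts.

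\begin{lem}\label{tree}
For large $b$ and then large $K$, there are vectors $\boldsymbol{\psi}_{s,n}$ with the following property. Let $d\ge1$, and let $\mb{e}[0],\dots,\mb{e}[d-1]$ be integer vectors with $\mb{e}[0]\ne\mb{0}$. If $\tn{P_n(\mb{e})}\le2^{-\lfloor\alpha\tau\rfloor}$ for all $n<d$, then the total weight of $\mb{e}$ exceeds $4\gamma d$.
\end{lem}

\begin{proof}
Fix $\mb{e}[n-1]$ and count the choices of $\mb{e}[n]$. By Lemma~\ref{side} and \eqref{defect}, $\cS_s-\cS_s$ is covered by $C2^{\alpha Mb/8}$ sets of diameter at most $\delta$. Classify the choices of weight zero by the covering set that contains $\bph_\kappa(\mb{e}[n])$, for each $\kappa$. Lemma~\ref{mult} applies to the difference of two choices in one class. The number of choices of weight zero is therefore at most
\[
(2e_0)^mC^K2^{\alpha\tau/8}\le2^{\alpha\tau/4},
\]
where we first take $b$ large and then $K$ large.

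A choice of weight $c\ge1$ has $\langle\mb{e}\rangle_n\le2^c$. For $\tau\ge3m$, the number of such choices is at most
\[
\textstyle\prod_\rho(2^{c+2}X_\rho)^{m_\rho}\le2^{m(c+2)+(h_0+1)\tau}\le2^{(h_0+2)\tau c}.
\]
There are at most $4^d$ lists of $d$ nonnegative integer weights with sum at most $4\gamma d\le d$. By \eqref{alpha}, at most $(4\cdot2^{\alpha\tau/2})^d$ sequences have total weight at most $4\gamma d$.

Draw all entries of the vectors $\boldsymbol{\psi}_{s,n}$ independently and uniformly from $[0,1)$. For a fixed sequence with $\mb{e}[0]\ne\mb{0}$, the values $P_n(\mb{e})$ are independent and uniform, because $P_n(\mb{e})$ contains the fresh term $\boldsymbol{\psi}_{s,n}^{\mathrm T}\mb{e}[0]$. The sequence passes all $d$ tests with probability at most $(4\cdot2^{-\alpha\tau})^d$. The claimed property thus fails with probability at most $\sum_{d\ge1}(16\cdot2^{-\alpha\tau/2})^d$, which is below one for large $\tau$.
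\end{proof}

\section{Resilience of the Filter to Byzantine Attacks}

We first show that no attack can make more than a small fraction of the frames bad, apart from the effect of large noise. For a fixed frame $n$ and $d\ge1$, put
\[
Z_d=\textstyle\sum_{n-d-\Lambda-D_1<n'\le n}\nu[n']^2.
\]

\begin{lem}\label{bad}
Under every attack, at most $\gamma d+C(1+Z_d)$ of the frames $n-d+1,\dots,n$ are bad.
\end{lem}

\begin{proof}
Consider a quiet frame. If a regular agent raises an alarm, the true point $\bth_\kappa(\mb{z}[n])$ fails its test in the listed generation. By (Q), some held packet has error above $3\eta_T$. This generation belongs to all the agent's lists, so the sender of that packet is convicted.

Now suppose that a regular agent $i$ convicts a regular agent $j$ at level $t$, using $\kappa\in\cL_i^t$. By (Q), the packet in question has error above $\eta_t$. One of the packets that $j$ combined therefore has error above $\eta_t/\Gamma=4\eta_{t-1}$. This is not an own packet of $j$, so it was held from a round $t'<t$. Since
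\[
\kappa\in\cL_i^t\subseteq\cL_j^{t-1}\subseteq\cL_j^{t'},
\]
agent $j$ convicts its sender at level $t'$.

Call a quiet frame an \emph{incident of level} $t$ if $t$ is the lowest level of a conviction issued for it by a regular agent. In such a frame, regular agents convict one another only at levels above $t$. An incident of level $t$ thus accounts for at most $1+D_{t+1}$ bad frames: itself and the frames covered by those suspensions. A frame that is not quiet accounts for at most $1+D_1$. Every bad frame arises in one of these ways, from a frame at most $\Lambda+D_1$ earlier.

While $i$ suspends $j$, it holds only zero packets from $j$ and cannot convict $j$ for those frames. Among any $D_t$ consecutive frames, $i$ therefore convicts $j$ at level $t$ for at most $\Lambda$. These frames contain at most $L^2\Lambda$ incidents of level $t$. With $d'=d+\Lambda+D_1$, the incidents in the last $d'$ frames account for at most
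\[
\sum_{t=1}^TL^2\Lambda\Big(\frac{d'}{D_t}+1\Big)(1+D_{t+1})\le\gamma d'+C
\]
bad frames, by \eqref{durations}. At most $Z_d$ of the last $d'$ frames are not quiet, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}, sufficiency]
Fix $b$ and then $K$ large enough for the rate bound and Lemmas~\ref{mult} and~\ref{tree}. Write $\mb{d}[n]=\mb{a}_s[n]-\mb{O}_s\mb{z}[n]$, so that $|\mb{d}[n]|\le\nu[n]+1/2$. Then
\begin{multline*}
\mb{a}_s[n]-\mb{J}_s^\tau\mb{a}_s[n-1]=\mb{d}[n]-\mb{J}_s^\tau\mb{d}[n-1]\\
+\mb{O}_s(\mb{z}[n]-\mb{J}^\tau\mb{z}[n-1]).
\end{multline*}
The norm of $\mb{J}_{s,\rho}^\tau$ is at most $C\tau^m\rho^\tau$, whereas $X_\rho=\rho^\tau2^{\tau/M}$. We may therefore also assume $K$ so large that
\[
\langle\mb{a}_s\rangle_n\le\max\{1,\nu[n],\nu[n-1]\}.
\]

Consider a path of regular agents from $s$ to $i$. If $\nu[n]$ and $\nu[n-1]$ are at most one, the true sequence $\mb{a}_s$ costs at most one in frame $n$. If that frame is also good, it costs zero by Lemma~\ref{side}. In the remaining case, it costs at most $2(\nu[n]^2+\nu[n-1]^2)$. By Lemma~\ref{bad}, its cost $S_d$ over the last $d$ frames satisfies
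\begin{equation}\label{cost}
S_d\le\gamma d+C(1+Z_d).
\end{equation}

Suppose that the sequence decoded for frames $0,\dots,n$ first differs from $\mb{a}_s$ in frame $n-d+1$, and let $\mb{e}$ be the difference. Earlier costs agree, and $\mb{a}_s$ matches the received digits. By minimality, the decoded sequence costs at most $S_d$ over the last $d$ frames. Hence $\mb{e}$ has weight at most $2S_d$ there. The two sequences have the same parity digits, so Lemma~\ref{tree}, after a time shift, gives $2S_d>4\gamma d$. Together with \eqref{cost}, this yields
\begin{equation}\label{depth}
d+S_d\le C(1+Z_d).
\end{equation}

From here on, constants may depend on $b$ and $K$, but not on $\sigma$, $n$, or the attack. In each of the last $d$ frames, $\langle\mb{e}\rangle_{n'}\le2^{2S_d+1}$. Propagating these increments through $\mb{J}_s^\tau$ gives $|\mb{e}[n]|\le\exp(C(d+S_d))$. By \eqref{depth}, there is a constant $C_2$ such that, in all cases,
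\begin{equation}\label{pathwise}
|\hat{\mb{a}}_s[n]-\mb{a}_s[n]|^2\le\sum_{d\ge1}\exp\big(C_2(1+Z_d)-d\big).
\end{equation}
The right side does not depend on the attack.

Stack the unscaled state increments and observer errors that enter $Z_d$. The result is a zero-mean Gaussian vector of dimension at most $C_3d$ whose squared norm is at least $\sigma^2Z_d$. Its covariance is at most $C_3\mb{I}$, uniformly in $n$ and $d$, because its entries are outputs of stable linear systems driven by $\mb{x}(0)$ and white noise. For large $\sigma$,
\[
\mathbb{E}\exp(C_2Z_d)\le(1-2C_2C_3/\sigma^2)^{-C_3d/2}\le2^d.
\]
Since $\sum_d2^d\exp(-d)<\infty$, the expectation of \eqref{pathwise} is uniformly bounded.

By \eqref{inverse} and \eqref{fusion}, $|\hat{\mb{z}}_i[n]-\mb{z}[n]|$ is at most a constant times the sum of $1+\nu[n]$ and the decoding errors on the finitely many regular paths. Its second moment is thus uniformly bounded. The prediction \eqref{output} spans fewer than $(L+1)\tau$ instants, and the stable component of the state has bounded variance. The first $L\tau$ instants also have finite MSE. The filter is therefore resilient.
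\end{proof}

\section{Coordinated Byzantine Attack Design}

Two attacks prove necessity. The first uses the entropy-power argument of~\cite{NE}, and the second adapts the indistinguishability argument of~\cite{Mitra} to Gaussian noise. Both are causal, and each attacker sends the same string to all its neighbors.

\begin{proof}[Proof of Theorem~\ref{main}, necessity]
Let $\cU$ be a blind set that violates a condition, and let $m'=\dim\cX_\cU$. Use orthonormal coordinates $\mb{x}=(\mb{p},\mb{o})$, with $\mb{p}$ along $\cX_\cU$. The process $\mb{o}$ evolves autonomously, and the observations in $\cU$ do not involve $\mb{p}$.

Regress the $\mb{p}$-components of $\mb{x}(0)$ and $\mb{w}(k)$ on their $\mb{o}$-components, and denote the residuals by $\tilde{\mb{p}}(0)$ and $\tilde{\mb{w}}(k)$. They have positive definite covariances. Let $\mathcal{Z}$ collect the whole process $\mb{o}$, all observation noises, and all private random numbers. Then $\mb{p}(k)=\bar{\mb{p}}(k)+\tilde{\mb{p}}(k)$, where $\bar{\mb{p}}$ is a function of $\mathcal{Z}$ and
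\[
\tilde{\mb{p}}(k+1)=\mb{A}_\cU\tilde{\mb{p}}(k)+\tilde{\mb{w}}(k),\qquad\mb{A}_\cU=\mb{A}|_{\cX_\cU}.
\]
The process $\tilde{\mb{p}}$ is independent of $\mathcal{Z}$.

\emph{Silence.} Suppose $r(\partial\cU\setminus\cB)\le h(\cU)$. Since $\mathfrak{F}$ is closed under subsets, we may take $\cB$ disjoint from $\cU$. Let its members send zeros. Denote by $\mathcal{M}_k$ the strings sent by $\partial\cU\setminus\cB$ before instant $k$, and by $\ell_k$ the number of bits that these agents send at instant $k$. The estimates in $\cU$ at instant $k$ are functions of $(\mathcal{Z},\mathcal{M}_k)$.

With $\mathsf{H}$ denoting differential entropy, put
\[
\Psi_k=2^{2\mathsf{H}(\tilde{\mb{p}}(k)\mid\mathcal{Z},\mathcal{M}_k)/m'}.
\]
Conditioning on $\ell_k$ further bits lowers the entropy by at most $\ell_k$. Multiplication by $\mb{A}_\cU$ raises it by $h(\cU)$. Moreover, $\tilde{\mb{w}}(k)$ is independent of $(\tilde{\mb{p}}(k),\mathcal{Z},\mathcal{M}_{k+1})$. The entropy power inequality~\cite{CT} states that $2^{2\mathsf{H}/m'}$ is superadditive for sums of independent vectors, and Jensen's inequality gives its conditional form. Hence
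\[
\Psi_{k+1}\ge2^{2(h(\cU)-\ell_k)/m'}\Psi_k+c_0,
\]
where $c_0=2^{2\mathsf{H}(\tilde{\mb{w}}(k))/m'}>0$. Over any $d$ consecutive instants, the numbers $\ell_k$ sum to at most $dh(\cU)+L$. Iteration gives $\Psi_k\ge c_02^{-2L/m'}k$. The Gaussian maximum-entropy bound shows that every agent in $\cU$ has MSE at least $m'\Psi_k/(2\pi\mathrm{e})$.

\emph{Reflection.} Suppose $\partial\cU\subseteq\cB\cup\cB'$. We may take $\cU$, $\cB$, and $\cB'$ pairwise disjoint. The trajectory $\mb{x}'=(\bar{\mb{p}}-\tilde{\mb{p}},\mb{o})$ has the same law as $\mb{x}$. Couple two runs that use the same observation noises and private random numbers. The first has state $\mb{x}$ and Byzantine set $\cB$, and the second has state $\mb{x}'$ and Byzantine set $\cB'$.

In each run, every Byzantine agent sends the string that it sends as a regular agent in the other run. This is well defined by induction on $k$, since regular strings depend only on local data and earlier strings. The agents in $\cU$ then have identical observations and incoming strings in both runs, so their estimates coincide. The sum of their MSEs in the two runs is at least
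\[
\tfrac12\mathbb{E}\|\mb{x}(k)-\mb{x}'(k)\|^2=2\,\mathbb{E}\|\tilde{\mb{p}}(k)\|^2.
\]
All powers of $\mb{A}_\cU$ have norm at least one, and $\tilde{\mb{w}}(k)$ has positive definite covariance. The right side therefore grows at least linearly in $k$.
\end{proof}

The reflection attack does not use the rate limit, so \eqref{C1} is necessary even with unlimited communication. The silence attack works even if $\cB$ is announced to all agents. Thus, under \eqref{C1}, arbitrary coordinated attacks require exactly the same rates as silence.

\section{Examples}

We now express the result as a shared fraction. Let $\mathfrak{F}$ consist of all sets of at most $f$ agents, let $r_j=r$ for every $j$, and assume $h_0>0$. The ratio $r/h_0$ plays the role of the fraction of entries shared in~\cite{Moradi}.

\begin{cor}\label{fraction}
In this setting, a resilient filter exists if and only if every blind set satisfies
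\[
|\partial\cU|\ge2f+1\quad\text{and}\quad r>\frac{h(\cU)}{|\partial\cU|-f}.
\]
If a resilient filter exists with unlimited communication, then one exists whenever $r/h_0>1/(f+1)$. This constant cannot be lowered.
\end{cor}

\begin{proof}
The displayed conditions are \eqref{C1} and \eqref{C2}. Resilience with unlimited communication implies $|\partial\cU|-f\ge f+1$, and $h(\cU)\le h_0$ always holds. For sharpness, take a star whose center has no sensor and whose $2f+1$ leaves each observe the whole state. The center forms the only blind set, and the condition becomes $r>h_0/(f+1)$.
\end{proof}

In this star, a majority vote over complete state descriptions would need a rate above $h_0$ from every leaf. The optimal rate is smaller by a factor of $f+1$.

Next, take a complete graph, $\mb{A}=\lambda\mb{I}_m$ with $|\lambda|>1$ and $2\le m\le L$, and scalar sensors of which any $m$ are linearly independent. A set of $u\ge1$ agents is blind exactly when $u<m$, and then $h(\cU)=(m-u)\log|\lambda|$. The connectivity condition is strongest at $u=m-1$, and the rate condition at $u=1$. A resilient filter exists exactly when
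\[
L\ge m+2f\quad\text{and}\quad\frac{r}{h_0}>\frac{m-1}{m(L-f-1)}.
\]
For $m=8$ and $L=25$, the critical fraction is $7/192\approx3.6\%$ without attackers and $7/152\approx4.6\%$ with five.

\section{Conclusion}

This paper characterized the broadcast rates at which an undirected network can track a linear Gaussian system with bounded MSE under arbitrary coordinated Byzantine attacks. The graph must survive the removal of two Byzantine sets, while the rates need to survive the removal of only one. Sharing less therefore leaves the number of tolerable attackers unchanged down to an explicit threshold, at and below which every filter fails. The smallest MSE at a given admissible rate, efficient implementations, and directed graphs remain open.

\end{document}
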